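# Tight Conditional Lower Bounds for Using Expert Advice when Outcomes Are Never Revealed

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ independent experts of unknown competence estimate $n$ binary outcomes, none of which is ever revealed. Mitina and Vereshagin asked whether the strategy that maximizes the likelihood jointly over competences and outcomes runs in polynomial time, and whether it is asymptotically optimal. They also gave an algorithm with running time $2^n\,\mathrm{poly}(m,n)$ for the strategy that is optimal under uniform priors.

We prove that computing the maximum likelihood strategy exactly, on all inputs, is NP-hard. It can be computed in time $2^{m^2}\mathrm{poly}(m,n)$ by trying every weighted majority vote. Our main result is that, under the Exponential Time Hypothesis, the exponent $m^2$ is optimal up to a constant factor. Under the Strong Exponential Time Hypothesis, neither strategy can be computed in time $(2-\varepsilon)^n\mathrm{poly}(m,n)$.

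The maximum likelihood strategy is not asymptotically optimal either. For some groups its limiting performance is arbitrarily close to $1/2$, although the simple majority is correct with probability above $0.72$.

## 1 Introduction

The study of experts whose answers cannot be checked goes back at least to Dawid and Skene [4]. In this setting, all that we can learn about an expert comes from comparing the expert with the others.

Imagine that twenty physicians have each read the same large collection of X-ray pictures, and that no diagnosis will ever be confirmed. We would like to find the diagnoses and the degrees of competence that together explain the answers best. The best diagnoses are always produced by some weighted vote of the physicians. But the weights depend on the diagnoses, and there are very many different votes. Can we do much better than to try them all?

We work in the model of Mitina and Vereshagin [11]. Expert $i$ has an unknown *competence* $p_i>1/2$ and estimates each outcome correctly with probability $p_i$. All estimates are independent. A *strategy* receives the $m\times n$ table of estimates and has to guess the last outcome. Its *performance* is the probability of a correct guess on the worst outcome sequence. A strategy is *asymptotically optimal* if, for every group of at least three experts, its performance tends as $n\to\infty$ to the best performance attainable with known competences.

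An asymptotically optimal polynomial time strategy was constructed in [11]. That paper also considers two other strategies.

* The *optimal strategy* has the greatest probability of success when competences and outcomes are uniformly distributed. It is computable in polynomial time if $m$ or $n$ is fixed [11, Theorem 3]. The algorithm for fixed $n$ takes time $2^n\mathrm{poly}(m,n)$.
* The *maximum likelihood strategy* chooses the competences and outcomes that make the table most probable. The second open question of [11] asks whether it is polynomial time and whether it is asymptotically optimal.

Our main result (Theorem 2) is a polynomial time reduction from finding a $k$-clique among $N$ vertices to computing the maximum likelihood strategy for only $O(k+\log N)$ experts. So the strategy is NP-hard. Moreover, under the Exponential Time Hypothesis (ETH), trying all weighted votes is optimal up to a constant factor in the exponent. Our lower bounds on time concern algorithms that compute the strategy on every table. They hold however ties are broken.

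Much of the later work on this model is statistical. For example, Bonald and Combes [1] prove exponentially fast convergence to the best performance under an assumption on the average competence. Gao, Lu and Zhou [6] find the optimal error exponent for large groups. Exact inference is commonly described as intractable (see [13]), and Shah and Zhou [15] give an obstacle to convex formulations. We know of no earlier lower bound on the running time of either strategy.

The closest hardness results concern other problems. Rank-one approximation of a sign matrix is NP-hard [7]. Norm maximization over polytopes [10] and zonotope containment [5] are W[1]-hard in the dimension. As in [5], we encode vertices by numbers with distinct pairwise sums. The reductions of [5, 10], however, use many different vectors in a small dimension, whereas $m$ experts can produce only $2^m$ different columns. We supply the missing numerical data through a logarithmic number of experts who are barely better than a coin.

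Section 2 gives the upper bound, and Section 3 the matching lower bound. In Section 4 we show that, under the Strong Exponential Time Hypothesis (SETH), the base $2$ in the running time of the algorithm of [11] cannot be lowered. In Section 5 we show that the maximum likelihood strategy may ignore all the experts but one.

**Notation.** Outcomes and estimates are written as $\pm1$. The estimate of outcome $j$ by expert $i$ is $e_{ij}$, and $e^j$ is the $j$th column of the table. We put $\bar x=1-x$ and $H(x)=-x\ln x-\bar x\ln\bar x$. The norm is Euclidean, and $\mathcal N$ is the standard normal distribution function. Algorithms are deterministic.

## 2 The Maximum Likelihood Strategy

A *labeling* is a vector $v\in\{\pm1\}^n$. Let $y_i$ be the number of outcomes on which expert $i$ disagrees with $v$, and let
$$\rho_i=1-\frac{2y_i}{n}=\frac1n\sum_j v_je_{ij}.$$

**Definition 1** A labeling is *most likely* if it maximizes
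$$\max_{p_1,\dots,p_m\in[1/2,1]}\ \prod_i p_i^{\,n-y_i}\,\bar p_i^{\,y_i}.$$
A *maximum likelihood strategy* is any strategy that returns, on every table, the last label of a most likely labeling.

The inner maximum equals $\exp(-\sum_iG(y_i))$, where
$$G(y)=nH(\min\{y/n,\,1/2\}).$$
We call $G(y_i)$ the *cost* of expert $i$. The function $G$ is concave and nondecreasing on $[0,n]$, and $G(0)=0$.

We can also write $G(y_i)=n(\ln2-\phi(\rho_i))$. Here $\phi(\rho)=0$ for $\rho\le0$, and $\phi(\rho)=\sum_{l\ge1}\rho^{2l}/(2l(2l-1))$ for $0\le\rho\le1$. Thus the most likely labelings are those that maximize
$$\Lambda=\sum_i\phi(\rho_i).$$
The function $\phi$ is convex, $\phi(1)=\ln 2$, and $\phi'(\rho)=\operatorname{artanh}\rho$ on $[0,1)$. With $\kappa=\ln2-1/2$, the series gives
$$\rho^2/2\ \le\ \phi(\rho)\ \le\ \rho^2/2+\kappa\rho^4\qquad(0\le\rho\le1).\tag{1}$$

A *vote* is a function $f(e)=\operatorname{sign}\langle w,e\rangle$ on $\{\pm1\}^m$, where the weights $w_i$ are nonnegative and $\langle w,e\rangle$ is never zero. The following lemma is proved in the Appendix.

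**Lemma 1** *Every most likely labeling has the form $v_j=f(e^j)$ for some vote $f$.*

The lemma leads to the standard enumeration method of convex combinatorial optimization (see [14]).

**Theorem 1** *A maximum likelihood strategy can be computed in time $\min\{n^m,2^{m^2}\}\cdot\mathrm{poly}(m,n)$.*

**Proof.** The table has $N\le\min\{n,2^m\}$ distinct columns. The hyperplanes orthogonal to them cut $\mathbb R^m$ into at most $2\sum_{i<m}\binom{N-1}{i}\le2N^m$ open regions. List the sign vectors of these regions by adding one hyperplane at a time and testing both extensions of each sign vector by linear programming. By Lemma 1, the list contains every most likely labeling. The likelihood of a labeling is a rational number of polynomial length, so the candidates can be compared exactly. □

## 3 The Lower Bound in Terms of the Number of Experts

ETH [8] states that there is $c>0$ such that 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies the same statement for 3-colorability of graphs with $\nu$ vertices [9].

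**Theorem 2** *Given a graph with $N$ vertices and an integer $2\le k\le N$, one can construct in polynomial time a table with $O(k+\log N)$ experts on which every maximum likelihood strategy returns $+1$ if and only if the graph has a $k$-clique. Consequently:*

*(a) every maximum likelihood strategy is NP-hard to compute;*

*(b) under ETH, there is $c>0$ such that no maximum likelihood strategy can be computed in time $2^{cm^2}n^{cm}\,\mathrm{poly}(m,n)$.*

Part (b) shows that both bounds in Theorem 1 are optimal up to a constant factor in the exponent.

**Proof.** The reduction has two stages. The intermediate problem is to maximize
$$\Phi(v)=\Big\|\sum_{j=1}^Tv_ja_j\Big\|^2+\sum_{j=1}^Tt_jv_j,\qquad v\in\{\pm1\}^T,\tag{2}$$
where $T$ is even, $a_j\in\{\pm1\}^q$, and the $t_j$ are integers with $|t_j|\le M$ for a given integer $M\ge 1$.

*First stage: from cliques to problem (2).*

**Lemma 2** *One can construct in polynomial time an instance of (2) with $q\le2k$ and $T,M\le N^{O(1)}$ such that every maximizer has $v_T=+1$ if the graph has a $k$-clique, and every maximizer has $v_T=-1$ otherwise.*

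**Proof.** Give vertex $x\in\{1,\dots,N\}$ the *code* $\sigma_x=4Nx^2+2x+1$. All codes are odd. The sum $\sigma_x+\sigma_y$ determines $x+y$ modulo $2N$, hence $x+y$ itself, and then $x^2+y^2$. So it determines the multiset $\{x,y\}$.

Let $q$ be the least power of two exceeding $k$. Take a $q\times q$ Hadamard matrix whose first row consists of ones. For each $S\subseteq\{1,\dots,k\}$ with $|S|\le2$, make a copy of this matrix and negate the columns outside $S$. Stack all the copies into a $D\times q$ matrix $A$. Then $D=O(k^3)$ and $A^{\mathsf T}A=DI$. We use $S$ also as the index of the first row of its copy. For $u\in\mathbb R^q$,
$$(Au)_S=2\sum_{i\in S}u_i-\sum_{i=1}^qu_i.$$

Let $R=2k\sigma_N$. To each row $\alpha$ we assign a penalty $\pi_\alpha:\{-R,\dots,R\}\to\{0,1,2\}$. If $\alpha$ is not the first row of a copy, its penalty is identically zero. The other penalties equal $2$, with the following exceptions:

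* $\pi_S(0)=0$ for $S\ne\{1\}$, and $\pi_{\{1\}}(0)=1$;
* $\pi_{\{i\}}(2\sigma_x)=0$ for every vertex $x$;
* $\pi_{\{i,j\}}(2\sigma_x+2\sigma_y)=0$ for $i\neq j$ and every edge $xy$.

For $z\in\{-R,\dots,R\}^D$ put
$$\Delta(z)=2\big(D\|z\|^2-\|A^{\mathsf T}z\|^2\big)+\sum_\alpha\pi_\alpha(z_\alpha).$$
By Bessel's inequality, the expression in parentheses is a nonnegative integer. It vanishes exactly when $z=Au$ for some real $u$. Note that $\Delta(0)=1$.

Suppose that $\Delta(z)\le1$. Then $z=Au$ and no penalty equals $2$. Row $\emptyset$ gives $\sum_iu_i=0$. The rows $\{i\}$ then show that each of $u_1,\dots,u_k$ is zero or a code. The rows $\{i,j\}$ show that their pairwise sums are even. So there are two possibilities:

* all of $u_1,\dots,u_k$ are zero, in which case $z_{\{1\}}=0$ and $\Delta(z)=1$;
* they are the codes of pairwise adjacent vertices, in which case $z_{\{1\}}>0$ and $\Delta(z)=0$.

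Conversely, given a $k$-clique, let $u_1,\dots,u_k$ be its codes, let $u_{k+1}=-\sum_{i\le k}u_i$, and let the other coordinates be zero. Then $z=Au$ lies in the permitted range and $\Delta(z)=0$. Thus a minimizer of $\Delta$ has $z_{\{1\}}>0$ if and only if a $k$-clique exists.

It remains to write $z$ in unary. Let $h_\alpha(l)=2Dl^2+\pi_\alpha(l)$. The indices $j$ in (2) will be the pairs $(\alpha,l)$ with $-R<l\le R$, the pair $(\{1\},1)$ coming last. Let $a_{\alpha,l}$ be row $\alpha$ of $A$, and let
$$t_{\alpha,l}=h_\alpha(l-1)-h_\alpha(l).$$
Then $T=2RD$, and we may take $M=4DR+2$. The second differences of $h_\alpha$ are at least $4D-4>0$, so $t_{\alpha,l}$ strictly decreases in $l$.

Given $v$, put $z_\alpha=\frac12\sum_lv_{\alpha,l}$. The first term of (2) equals $4\|A^{\mathsf T}z\|^2$. For fixed $z$, the second term has a unique maximizer, in which $v_{\alpha,l}=+1$ exactly for $l\le z_\alpha$. For this $v$ the sums telescope, and
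$$\Phi(v)=4\|A^{\mathsf T}z\|^2+\sum_\alpha\big(h_\alpha(R)+h_\alpha(-R)-2h_\alpha(z_\alpha)\big)=\mathrm{const}-2\Delta(z).$$
So every maximizer of $\Phi$ comes from a minimizer $z$ of $\Delta$. Its last coordinate is $+1$ exactly when $z_{\{1\}}\ge1$. □

*Second stage: from problem (2) to experts.* The quadratic term will come from very competent experts, whose cost has relatively large curvature. The linear term will come from experts close to $1/2$, whose cost has much smaller curvature.

**Lemma 3** *Given an instance of (2), one can construct in time $\mathrm{poly}(q,T,M)$ a table with $O(q+\log M)$ experts such that the last $T$ labels of every most likely labeling maximize $\Phi$.*

**Proof.** Let $r=\lceil\log_2M\rceil+2$ and $(c_1,\dots,c_r)=(1,1,2,4,\dots,2^{r-2})$. Every even integer of absolute value at most $2^{r-1}$ is a signed sum of the $c_i$. Hence we can write
$$2t_j=\sum_{i=1}^rc_ib_{ij},\qquad b_{ij}\in\{\pm1\}.$$
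Put
$$\lambda=\lfloor2r/q\rfloor+1,\qquad K=2q\lambda,\qquad m=K+r,$$
$$U=m+T+\lambda2^r,\qquad d=U^6,\qquad n=16d^2.$$
Then $4r<K\le4r+2q$ and $U>10$. Call the last $T$ outcomes *hard* and the others *easy*. There are two kinds of experts.

* There are $K$ *strong* experts, arranged in $\lambda$ pairs for each coordinate $l\le q$. On hard outcome $j$, one member of such a pair answers the $l$th coordinate of $a_j$, and the other answers the opposite. Each strong expert answers $-1$ on exactly $d-T/2$ easy outcomes. These $K$ sets of easy outcomes are disjoint.
* There are $r$ *weak* experts. The $i$th of them answers $b_{ij}$ on hard outcome $j$, and answers $-1$ on exactly $n/2-\lambda c_id-T/2$ easy outcomes, chosen arbitrarily.

Consider a labeling whose easy labels are all $+1$ and whose hard labels form $v$. For any expert, let $x$ be the inner product of $v$ with the expert's hard answers, so that $|x|\le T$. The expert's number of disagreements is
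$$\begin{aligned}
y&=d-x/2\in[d/2,\,2d]&&\text{for a strong expert},\\
y&=n/2-\lambda c_id-x/2\in[n/3,\,n/2]&&\text{for weak expert }i.
\end{aligned}\tag{3}$$

*The easy labels are forced.* Starting from such a labeling, change $f\ge1$ easy labels to $-1$. We show that the total cost increases.

By concavity, lowering the argument of $G$ from $y$ to $y-s$ saves at most $sG(y)/y$. For a weak expert, $G(y)/y\le3H(1/3)<2$. So the weak experts together save at most $2rf$.

Let $f_i$ be the number of changed outcomes on which strong expert $i$ answers $-1$. Then $f_i\le d$ and $\sum_if_i\le f$. The number of disagreements of this expert changes by $\delta_i=f-2f_i$.

If $f\ge4d$, then $\delta_i\ge f/2$ for all $i$. By concavity, the cost of each strong expert grows by at least
$$\frac fn\big(G(y+n/2)-G(y)\big)=f\big(\ln2-H(y/n)\big)\ge f/2.$$

If $f<4d$, the arguments of $G$ for the strong experts stay below $6d$. On $(0,6d]$ we have $G'(y)=\ln((n-y)/y)\ge L$, where $L=\ln(2d)$. On the other hand, for $y\in[d/2,2d]$,
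$$G(y)/y\le1+\ln(n/y)\le1+\ln(32d)\le2L.$$
So the cost of expert $i$ changes by at least $L\delta_i$ if $\delta_i\ge0$, and by at least $2L\delta_i$ otherwise. Now $\sum_i\delta_i\ge(K-2)f$. At most one $\delta_i$ is negative, and it is at least $-f$. The total cost of the strong experts therefore grows by at least $L(K-3)f\ge Kf/2$.

In both cases the total cost grows by at least $Kf/2-2rf>0$. Hence all easy labels of a most likely labeling are $+1$.

*The hard labels maximize $\Phi$.* We now use (3). A pair of strong experts has cost
$$G(d-x/2)+G(d+x/2)=2G(d)+G''(\eta)\,x^2/4$$
for some $\eta$ with $|\eta-d|\le T/2$. Since $G''(\eta)=-1/\eta-1/(n-\eta)$, we have $|G''(\eta)+1/d|\le(T+1)/d^2$. So the pair has cost
$$2G(d)-\frac{x^2}{4d},$$
with an error of at most $U^3/d^2$. The sum of $x^2$ over all pairs is $\lambda\|\sum_jv_ja_j\|^2$.

For weak expert $i$, put $s=\lambda c_id+x/2$, so that $0\le s\le2Ud$. The cost is $n\ln2-n\phi(2s/n)$. By (1), it differs from $n\ln2-s^2/(8d^2)$ by at most $16\kappa s^4/n^3\le U^4/(16d^2)$. Expanding $s^2$, we find that the cost is
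$$\mathrm{const}-\frac{\lambda c_ix}{8d},$$
with an error of at most $U^4/d^2$. The sum of $c_ix$ over the weak experts is $2\sum_jt_jv_j$.

The total cost is therefore
$$\mathrm{const}-\frac{\lambda}{4d}\,\Phi(v),$$
with an error of at most $mU^4/d^2\le1/(Ud)<1/(8d)$. As $\Phi$ takes integer values, a labeling of least cost must maximize $\Phi$. □

Lemmas 2 and 3 give the required reduction, and (a) follows.

For (b) we use the usual grouping argument (compare [3]). Given a graph with $\nu$ vertices, split them into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Form a new graph whose vertices are the proper 3-colorings of single groups. Join two of them if they color different groups and are compatible. The new graph has at most $k3^k$ vertices. It has a $k$-clique exactly when the original graph is 3-colorable.

Our reduction turns it into a table with $m=O(\sqrt\nu)$ and $n=2^{O(\sqrt\nu)}$. An algorithm with the running time in (b) would thus decide 3-colorability in time $2^{Cc\nu+O(\sqrt\nu)}$, where $C$ is an absolute constant. For small $c$ this contradicts ETH. □

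**Remark 1.** The tables constructed here are far from typical tables of independent experts. This is why Theorem 2 is consistent with the existence of fast asymptotically optimal strategies.

## 4 The Lower Bound in Terms of the Number of Outcomes

In this section we treat both strategies together. By the proof of [11, Theorem 3], a strategy is optimal exactly when it returns, on every table, a value $\tau\in\{\pm1\}$ that maximizes
$$\sum_{v:\,v_n=\tau}\ \prod_{i=1}^m\int_{1/2}^1p^{\,n-y_i}\bar p^{\,y_i}\,dp .$$
Both strategies can be computed in time $2^n\mathrm{poly}(m,n)$ by going through all labelings. SETH [8] states that for every $\varepsilon>0$ there is $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O((2-\varepsilon)^\nu)$.

**Theorem 3** *Let $S$ be an optimal strategy or a maximum likelihood strategy. Under SETH, $S$ cannot be computed in time $(2-\varepsilon)^n\mathrm{poly}(m,n)$ for any $\varepsilon\in(0,1)$. Under ETH, it cannot be computed in time $2^{o(n)}\mathrm{poly}(m,n)$.*

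We shall use the following pseudorandom generator.

**Theorem 4** *(Nisan [12]) For all $n,W\ge2$ and $0<\gamma<1$ there is a map from seeds of length $O(\log n\cdot\log(nW/\gamma))$ to $\{\pm1\}^n$, computable in time polynomial in $n$ and the seed length, with the following property. For every branching program of width $W$ that reads its input once from left to right, the acceptance probabilities on the image of a uniform seed and on a uniform input differ by at most $\gamma$.*

**Proof of Theorem 3.** Let $n$ be even. Let $B(s)$ be the integral of $p^{(n+s)/2}\bar p^{(n-s)/2}$ over $[1/2,1]$ if $S$ is optimal, and its maximum over $[1/2,1]$ otherwise. Put
$$\beta(s)=\ln\frac{B(s)}{B(0)},\qquad V(v)=\sum_{i=1}^m\beta\Big(\sum_je_{ij}v_j\Big).$$
An optimal strategy returns a $\tau$ maximizing $\sum_{v:\,v_n=\tau}\exp V(v)$. A maximum likelihood strategy returns the last label of a maximizer of $V$.

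For $\xi$ uniform in $\{\pm1\}^n$, let
$$b_\ell=\mathrm E\big[\xi_1\cdots\xi_\ell\,\beta(\xi_1+\dots+\xi_n)\big].$$
The next lemma is proved in the Appendix.

**Lemma 4** *For both choices of $\beta$ and all even $s\in[-n,n]$, we have $|\beta(s)|\le1+3s^2/n$. For every fixed $\ell$, the sequence $n^{\ell/2}b_\ell$ has a finite limit as $n\to\infty$ through even values. The limit is positive for $\ell=1$ and nonzero for infinitely many $\ell$.*

Fix $k$, and fix $\ell\ge k$ for which the limit is nonzero. For large $n$, the sign of $b_\ell$ does not depend on $n$. We show how to solve $k$-SAT using $S$.

*A group of experts for each monomial.* Write $v_J=\prod_{j\in J}v_j$. For nonempty $J$ and $\tau=\pm1$, the substitution $\xi_j\mapsto\xi_jv_j$ gives
$$\mathrm E\big[(1+\tau\xi_J)\,\beta(\langle\xi,v\rangle)\big]=b_0+\tau b_{|J|}v_J.$$
For fixed $v$ and $J$, the pair $(\xi_J,\langle\xi,v\rangle)$ is computed by a read-once branching program of width $O(n)$.

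Apply Theorem 4 with $\gamma=n^{-\log n}$. We obtain a multiset $\Omega\subseteq\{\pm1\}^n$ of size $2^{O(\log^3n)}$ on which every such pair has the correct distribution up to total variation distance $\gamma$. By repeating elements, we may assume that $|\Omega|\ge n^{\log n}$.

Let $\Gamma(J,\tau)$ be the group of experts whose rows are the elements $\xi\in\Omega$ with $\xi_J=\tau$. Since $|\beta|=O(n)$, this group contributes
$$\frac{|\Omega|}{2}\big(b_0+\tau b_{|J|}v_J+O(n\gamma)\big)\tag{4}$$
to $V(v)$, uniformly in $v$.

*The table for a formula.* Take a $k$-CNF with $\nu$ variables and $O(\nu^k)$ clauses, where $\nu$ is large. Choose an even $n\in\{\nu+\ell,\nu+\ell+1\}$. Identify the last $\nu$ labels with the variables, and call the other labels *anchors*.

The number of satisfied clauses, multiplied by $2^k$, is a polynomial $\sum_J\psi_Jv_J$ of degree at most $k$. Its coefficients are integers, and $\sum_J|\psi_J|=O(n^k)$. Extend each nonempty $J$ with $\psi_J\neq0$ to a set $J^*$ of size $\ell$ by adding anchors. The table consists of

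* $|\psi_J|$ copies of $\Gamma(J^*,\operatorname{sign}(\psi_Jb_\ell))$ for each such $J$;
* $n^{k+1}$ copies of $\Gamma(\{j\},+1)$ for each anchor $j$.

It has $m=2^{O(\log^3n)}$ experts. By (4),
$$\frac{2}{|\Omega|}V(v)=\mathrm{const}+|b_\ell|\sum_{J\ne\emptyset}\psi_Jv_{J^*}+n^{k+1}b_1\sum_{j\text{ anchor}}v_j+O(n^{k+2}\gamma).$$

Call $v$ *good* if all its anchors are $+1$ and its other labels satisfy as many clauses as possible. By Lemma 4, $n^{k+1}b_1=\Theta(n^{k+1/2})$ and $|b_\ell|=\Theta(n^{-\ell/2})$. A wrong anchor thus loses more than the entire range of the term containing $\psi$. With correct anchors, a suboptimal assignment loses at least $|b_\ell|$.

So, for large $n$, the value of $V$ at any good labeling exceeds its value at any labeling that is not good by at least $|\Omega||b_\ell|/4\ge n$. Hence one good labeling has greater weight $\exp V$ than all the labelings that are not good taken together. It follows that $S$ returns the last label of some good labeling.

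If the formula is satisfiable, we have learned the value of its last variable in some satisfying assignment. Substitute this value, keep the variable as a dummy, and move another variable to the last position. After $\nu$ calls to $S$ we have an assignment, which satisfies the formula if any assignment does.

Each call has $n=\nu+O(1)$ and $m=2^{o(\nu)}$. A running time of $(2-\varepsilon)^n\mathrm{poly}(m,n)$ would therefore solve $k$-SAT in time $(2-\varepsilon)^\nu2^{o(\nu)}$ for every $k$, contrary to SETH. Taking $k=3$ gives the statement under ETH. □

## 5 The Performance of the Maximum Likelihood Strategy

Maximizing a likelihood over unobserved labels is known to bias the estimates of the parameters [2]. We show that in our model it can also destroy almost all the value of the advice.

Fix a group and put $\theta_i=2p_i-1$. Let $\xi\in\{\pm1\}^m$ have independent coordinates with means $\theta_i$. For $f:\{\pm1\}^m\to\{\pm1\}$ define
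$$\rho_i(f)=\mathrm E[f(\xi)\xi_i],\qquad\Lambda(f)=\sum_i\phi(\rho_i(f)).$$

The columns of the table, multiplied by the actual outcomes, are independent copies of $\xi$. Votes are odd functions. So for each vote $f$, the value of $\Lambda$ at the labeling $(f(e^j))_j$ tends to $\Lambda(f)$ in probability, uniformly in the outcome sequence. There are finitely many votes, so Lemma 1 has the following consequence. *If one vote $f$ has greater $\Lambda(f)$ than all other votes, then the performance of every maximum likelihood strategy tends to that of $f$.*

**Example 1** For three experts there are four votes: the majority, and the three votes that copy one expert. If all competences are $3/4$, the majority has $\Lambda=3\phi(5/8)<0.64$. Copying an expert gives $\Lambda=\ln2+2\phi(1/4)>0.75$. Now raise $p_1$ slightly. Copying the first expert becomes the unique best vote, so the limiting performance is $p_1\approx3/4$. The majority has performance about $27/32$.

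With many experts the loss is larger.

**Theorem 5** *There is $\delta>0$ with the following property. Suppose that $m\ge3$, that $\delta\ge\theta_1>\theta_i>0$ for all $i\ge2$, and that $\sum_i\theta_i^2\le0.36$. Then the performance of every maximum likelihood strategy tends to $p_1$ as $n\to\infty$.*

*In particular, for every $\varepsilon>0$ there is a group for which this limit is below $1/2+\varepsilon$, while the simple majority has performance above $0.72$.*

**Proof.** Let $f$ maximize $\Lambda(f)$ among all functions with values $\pm1$. Comparison with $f=\xi_1$ gives $\Lambda(f)\ge\ln2$. We prove that $f$ copies an expert. The constants in the $O$-terms are absolute.

Write $\rho_i=\rho_i(f)$, $a=\mathrm Ef(\xi)$ and $u_i=\rho_i-a\theta_i$. The functions $1$ and $\xi_i-\theta_i$ are orthogonal and have norm at most $1$. By Bessel's inequality,
$$a^2+\sum_iu_i^2\le1.$$
Let $I=\{i:|u_i|>\sqrt\delta\}$ and $\alpha=\sum_{i\in I}u_i^2$. Since $|I|\le1/\delta$, we have $\sum_{i\in I}\theta_i^2\le\delta$. The triangle and Cauchy–Schwarz inequalities give
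$$\sum_{i\in I}\rho_i^2\le\alpha+O(\sqrt\delta),\qquad\sum_{i\notin I}\rho_i^2\le1.36\Big(a^2+\sum_{i\notin I}u_i^2\Big)\le1.36(1-\alpha).$$
Also $|\rho_i|\le2\sqrt\delta$ for $i\notin I$.

Let $\rho_l$ be the largest of the $\rho_i$; it is positive. By (1),
$$\ln2\le\Lambda(f)\le\alpha\big(1/2+\kappa\rho_l^2\big)+0.68(1-\alpha)+O(\sqrt\delta).$$
As $1/2+\kappa=\ln2>0.69$, this forces $\alpha=1-O(\sqrt\delta)$ and then $\rho_l=1-O(\sqrt\delta)$. Hence $u_l=1-O(\sqrt\delta)$, and
$$\sum_{i\ne l}\rho_i^2\le1.36(1-u_l^2)=O(\sqrt\delta).$$

Suppose that $\rho_l<1$, and put $w_i=\phi'(\rho_i)$. By convexity, every function $g$ with values $\pm1$ satisfies
$$\Lambda(g)\ge\Lambda(f)+\mathrm E\big[(g(\xi)-f(\xi))\langle w,\xi\rangle\big].$$
Since $f$ is a maximizer, $f(\xi)\langle w,\xi\rangle\ge0$ for every $\xi$. So $f(\xi)\ne\xi_l$ implies $|Y|\ge w_l$, where $Y=\sum_{i\ne l}w_i\xi_i$.

We have $\sum_{i\ne l}w_i^2=O(\sqrt\delta)$ and $|\mathrm EY|=O(\delta^{1/4})$. For small $\delta$, Hoeffding's lemma gives $\mathrm E\exp(\pm3Y)\le2$. Therefore
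$$\frac1{1+\exp(2w_l)}=\frac{1-\rho_l}2=\mathrm P[f(\xi)\ne\xi_l]\le4\exp(-3w_l).$$
This implies $w_l\le\ln8$, which contradicts $\rho_l=1-O(\sqrt\delta)$ for small $\delta$.

Thus $f=\xi_l$, and $\Lambda(f)=\ln2+\sum_{i\ne l}\phi(\theta_i\theta_l)$. For $m\ge3$ this expression is maximal only at $l=1$. The first assertion follows.

For the second, take a large odd $m$, with $\theta_1=0.6/\sqrt m$ and $\theta_i=0.59/\sqrt m$ for $i\ge2$. As $m\to\infty$, we have $p_1\to1/2$. By the central limit theorem, the performance of the majority tends to $\mathcal N(0.59)>0.72$. □

## 6 Conclusion

Both parts of the second question of [11] have negative answers. The maximum likelihood strategy is not asymptotically optimal, and it is not polynomial time unless $\mathrm P=\mathrm{NP}$.

For the optimal strategy we have determined the best dependence of the running time on $n$, assuming SETH, but not the best dependence on $m$. Is there an analogue of Theorem 2(b)? Our construction does not give one. The hard labelings in Lemma 3 have almost equal likelihoods, so the best of them does not dominate a sum.

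Another question is how much the maximum likelihood strategy can lose in the limit, compared with the best strategy that knows the competences. Theorem 5 shows that the supremum of this loss over all groups exceeds $0.22$. We do not know its value.

## 7 Appendix. Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** Let $v$ be most likely. If some $\rho_i$ equals $1$, then $v$ copies expert $i$ and we are done. Otherwise the weights $w_i=\phi'(\rho_i)$ are finite and nonnegative. Some $\rho_i$ is positive, because copying an expert gives $\Lambda\ge\ln2$.

Changing label $j$ changes each $\rho_i$ by $-2v_je_{ij}/n$. The graph of $\phi$ lies above its tangents, and a tangent at a point of $(0,1)$ meets the graph only at that point. So the change in $\Lambda$ is strictly greater than $-2v_j\langle w,e^j\rangle/n$. Since $v$ is most likely, $v_j\langle w,e^j\rangle>0$ for every $j$.

A small generic increase of the weights preserves these inequalities and removes all zeros of $\langle w,\cdot\rangle$ on $\{\pm1\}^m$. □

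**Proof of Lemma 4.** Put $g_n(x)=\beta(x\sqrt n)$ for $|x|\le\sqrt n$. We first bound $\beta$ and find the limit of $g_n$.

For the maximum likelihood strategy, $\beta(s)=n\phi(s/n)$. By (1), $0\le\beta(s)\le s^2/n$, and $g_n$ tends locally uniformly to $g(x)=\max\{x,0\}^2/2$.

For the optimal strategy, substitute $p=(1+\tanh(t/\sqrt n))/2$. This gives
$$g_n(x)=\ln\frac{I_n(x)}{I_n(0)},\qquad I_n(x)=\int_0^\infty\exp(xt)\,\cosh^{-n-2}(t/\sqrt n)\,dt.$$
So $g_n$ is increasing and convex. The sequence $n\ln\cosh(t/\sqrt n)$ increases to $t^2/2$. Hence, for any fixed $n_0>x^2$ and all $n\ge n_0$, the integrand is dominated by the integrable function $\exp(xt)\cosh^{-n_0}(t/\sqrt{n_0})$. It follows that
$$g_n(x)\to g(x)=x^2/2+\ln\big(2\mathcal N(x)\big).$$
By convexity, the convergence is locally uniform.

To bound $\beta$ in this case, extend the integral defining $B(s)$ to $[0,1]$. For $s=0$ this exactly doubles it. The formula for the beta integral gives, for even $s\ge0$,
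$$0\le\beta(s)\le\ln2+\ln\frac{\binom n{n/2}}{\binom n{(n+s)/2}}.$$
For $s\le n/2$, the ratio of binomial coefficients is at most $(1+s/(n-s))^{s/2}\le\exp(s^2/n)$. For $s>n/2$, it is at most $2^n\le\exp(3s^2/n)$. Monotonicity and convexity give $0\ge\beta(-s)\ge-\beta(s)$. This proves the bound on $|\beta|$.

We turn to $b_\ell$. Let $X_n=(\xi_1+\dots+\xi_n)/\sqrt n$ and
$$P_\ell=\ell!\,n^{-\ell/2}\sum_{|J|=\ell}\xi_J.$$
Then $P_0=1$ and $P_1=X_n$. Using $\xi_j^2=1$, we get
$$P_{\ell+1}=X_nP_\ell-\ell\,\frac{n-\ell+1}{n}\,P_{\ell-1}.$$
So $P_\ell$ is a polynomial in $X_n$ whose coefficients tend to those of the Hermite polynomial $\mathrm{He}_\ell$. By symmetry,
$$\ell!\binom n\ell n^{-\ell/2}\,b_\ell=\mathrm E[P_\ell\,g_n(X_n)].$$

Every moment of $X_n$ is bounded uniformly in $n$, and $|g_n(X_n)|\le1+3X_n^2$. The variables on the right are therefore uniformly integrable. By the central limit theorem,
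$$n^{\ell/2}b_\ell\to\mathrm E[\mathrm{He}_\ell(Z)\,g(Z)],$$
where $Z$ is standard normal.

In both cases $g$ is nondecreasing and not constant, so the limit for $\ell=1$ is positive. In both cases $g$ is continuous and square integrable for the normal distribution. It is not a polynomial, since $g(x)/x^2$ tends to $1/2$ at $+\infty$ and to $0$ at $-\infty$. The Hermite polynomials form a complete orthogonal system, so infinitely many of the limits are nonzero. □
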